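# Two-Hop Locality in Multi-Site Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every site of a network stores one component of a service, each site should find all the components close by. Leblet, Li, Simon and Yuan showed that if every site is linked to its δ nearest sites, then δ+1 components can be brought within three hops of every site. For one hop, only two components can be guaranteed. We study the case of two hops, as δ → ∞. The number of components that can always be served is (1+o(1))δ/ln δ. It rises to (1+o(1))δ/ln ln δ for δ-regular graphs, and more generally when the maximum degree Δ satisfies ln Δ = o(δ ln ln δ/ln δ). We determine this number asymptotically for every Δ outside one transition range, where our bounds differ by a factor of at most 4+o(1). The allocations are computed in expected polynomial time. One of our constructions also shows that, when the number of components is part of the input, minimizing the largest distance from a site to a component is NP-hard to approximate within any constant below 3. This matches the known 3-approximation and improves the earlier hardness bound of 2.

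*Keywords:* network locality, domatic partition, graph square, resource replication, hardness of approximation

## 1. Introduction

A service that is too large for one site can be cut into components and spread over many sites. A site then answers a request by fetching the components it lacks, so the quality of the service depends on how far away they are. Leblet, Li, Simon and Yuan [1] formalized this setting as the *k-Component Multi-Site Placement Problem* (k-CMSP), in which every site hosts one of k components and needs all of them.

Their approximation algorithm rests on a property of the *δ-nearest graph*, which links every site to the δ other sites closest to it. In this graph, δ+1 components can be allocated so that every site finds all of them within three hops [1, Lemma 3]. With one hop, no more than two components can be guaranteed, however large δ is [2]. In this paper we ask how many components can be guaranteed within *two* hops.

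The answer depends on the maximum degree. Let D(δ,Δ) be the largest k such that, in every graph with all degrees between δ and Δ, some allocation of k components puts every component within two hops of every site. The value is unchanged if we consider only δ-nearest graphs of maximum degree at most Δ (see Section 3). Throughout the paper we set

$$\theta=1-\Delta^{-1/\delta},\qquad a=\ln\ln\delta,\qquad b=\theta\ln\delta ,$$

with θ = 1 when Δ = ∞.

**Theorem 1.** *As δ → ∞, uniformly over δ ≤ Δ ≤ ∞,*

$$(1-o(1))\,\frac{\delta}{(\sqrt a+\sqrt b)^2}\;\le\; D(\delta,\Delta)\;\le\;(1+o(1))\,\frac{\delta}{\max\{a,b\}} .$$

The two bounds agree asymptotically when b/a tends to 0 or to ∞. In the remaining range, where ln Δ has order δ ln ln δ/ln δ, they differ by a factor of at most 4+o(1). Some cases are listed below.

| Maximum degree Δ | D(δ,Δ), up to a factor 1+o(1) |
|---|---|
| δ (regular graphs) | δ/ln ln δ |
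| any value up to exp(δ/ln δ) | δ/ln ln δ |
| 2^δ | 2δ/ln δ |
| unbounded | δ/ln δ |

We obtain two further results. The first concerns actual distances. In every metric, (1−o(1))δ/ln δ components can be allocated so that each site finds all of them within twice the distance to its δ-th nearest site. Replacing "twice" by any factor below 3 does not allow asymptotically more (Theorem 10). The second concerns the bottleneck version of k-CMSP, which minimizes the largest distance from a site to a component. With k part of the input, its approximation ratio of 3 is optimal unless P = NP (Theorem 7).

Section 3 contains the constructions and the hardness proof. Section 4 presents the algorithms.

## 2. Related Works

Our question is related to two families of problems: domatic partitions and replica placement.

Zelinka [2] constructed graphs of arbitrarily large minimum degree that have no three disjoint dominating sets. His idea of attaching vertices to many subsets of a common pool is reused in Section 3.3. Feige, Halldórsson, Kortsarz and Srinivasan [3] proved that every graph has (1−o(1))(δ+1)/ln Δ disjoint dominating sets. This gives the best earlier lower bound on D(δ,Δ) that we know of. It is about δ/ln δ for regular graphs, and only a constant when Δ is exponential in δ. Bollobás, Pritchard, Rothvoß and Scott [4] proved the corresponding sharp bound for set systems. Our Lemma 2 is a quantitative form of the random constructions in [3, 4], and our Lemma 9 adapts their repeated use of the Local Lemma to lists.

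Domatic partitions at larger distance were introduced in [5]. They have been studied for geometric and growth-bounded networks [6] and for grids [7]. Alon et al. [8] bounded the distance needed for a given number of classes, assuming connectivity rather than a degree condition. We are not aware of any earlier determination of the two-hop value in terms of the degrees.

The total cost of k-CMSP is a special case of metric data placement, which has constant-factor approximations [9, 10]. We do not address that objective. The bottleneck objective is known as *Basic Resource Replication*. Ko and Rubenstein [11] showed that every site can be served within three times the distance to its (k−1)-th nearest site. Khuller, Saha and Sarpatwar [12] gave a polynomial-time 3-approximation and proved NP-hardness for ratios below 2. Simjour [13] studied the same problem for graph metrics. We close the gap between 2 and 3 by combining our construction with a theorem of Guruswami and Lee [14].

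## 3. Problem Analysis

We first fix the terminology. Graphs are finite and simple, and their vertices are also called sites. An *s-domatic partition of size k* divides the sites into k classes such that every site is within s hops of every class. The classes correspond to the components. For s = 1 we speak of a domatic partition.

In a metric d on more than δ sites, let r(v) be the distance from v to its δ-th nearest other site. An allocation has *stretch* α if every site v finds every component within distance αr(v).

A δ-nearest graph has minimum degree at least δ. Conversely, let G have minimum degree at least δ, and let d be its hop distance truncated at 3. Every δ-nearest graph of d is a spanning subgraph of G, however ties are broken. Hence restricting to nearest graphs does not change D(δ,Δ). Moreover r(v) = 1 for all v in this metric. So for 2 ≤ α < 3, its allocations of stretch α are exactly the 2-domatic partitions of G.

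Families of sets may have repeated members. A *transversal* of a family 𝓑 is a set meeting every member, and p(𝓑) is the largest number of pairwise disjoint transversals. For a binomial variable Z of mean μ, we use the Chernoff bounds

$$\Pr[Z\le(1-t)\mu]\le e^{-t^2\mu/2},\qquad \Pr[Z\ge2\mu]\le e^{-\mu/3}.$$

In all asymptotic arguments, ε ∈ (0,1/4) is fixed and δ is sufficiently large in terms of ε alone.

### 3.1. Families without Small Transversals

**Lemma 2.** *Let L, N, n, z be positive integers with n+z < N, and suppose that*

$$\mu:=L\Bigl(1-\frac{z}{N-n}\Bigr)^{n}\ \ge\ 16\,z\ln N .$$

*Then there are n-element sets A₁,…,A_L ⊆ {1,…,N} such that every set of at most z elements is disjoint from at least μ/2 of them. If Ln/N ≥ 6 ln N, we can also require that every element lies in at most 2Ln/N of them.*

PROOF. Choose the sets independently and uniformly. A fixed z-element set is disjoint from A_i with probability

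$$\prod_{j=0}^{n-1}\Bigl(1-\frac{z}{N-j}\Bigr)\ge \frac{\mu}{L}.$$

So the first property fails with probability at most $N^ze^{-\mu/8}\le N^{-z}\le1/3$. Under the additional hypothesis, the second fails with probability at most $Ne^{-Ln/(3N)}\le 1/N\le1/3$. □

### 3.2. Regular Graphs

**Theorem 3.** *For all large δ, there is a δ-regular graph in which every 2-domatic partition has size at most (1+o(1))δ/ln ln δ.*

PROOF. Let

$$C=\Bigl\lfloor\frac{\ln\delta}{4\ln\ln\delta}\Bigr\rfloor,\qquad m=\binom{C^2}{C},\qquad z=\lfloor4(1-\varepsilon)C\ln C\rfloor .$$

Then ln C = (1−o(1)) ln ln δ and $m\le C^{2C}\le\sqrt\delta$. Apply Lemma 2 with L = C², N = 4C² and n = C. Here $\mu=C^{1+\varepsilon-o(1)}$ and Ln/N = C/4, so both hypotheses hold. We obtain C-element sets $A_1,\dots,A_{C^2}$ such that every element lies in at most C/2 of them, and every set of at most z elements is disjoint from at least $C^{1+\varepsilon/2}$ of them.

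The graph has the following disjoint sets of vertices:

- for each i ≤ C², a set U_i of size ⌈δ/C⌉ and a set P_i of size m+C;
- for each j ≤ 4C², a set W_j of size ⌊(δ−m)/C⌋;
- a set X of m vertices v_I, one for each C-element set I ⊆ {1,…,C²}.

Join U_i completely to W_j whenever j ∈ A_i. Join v_I to exactly δ vertices of $\bigcup_{i\in I}U_i$. Each vertex of U_i now has degree between δ−m−C and δ. Join it to enough vertices of P_i to make its degree δ.

A vertex of W_j has degree at most (C/2)⌈δ/C⌉ ≤ δ, and a vertex of P_i has degree at most ⌈δ/C⌉ ≤ δ. We make the graph δ-regular by the standard doubling operation: take two copies, join every vertex of degree below δ to its twin, and repeat. From now on the names above refer to one fixed copy. The vertices of X and of the sets U_i receive no new neighbors. Therefore every vertex within two hops of v_I belongs to

$$X\ \cup\ \bigcup_{i\in I}\Bigl(U_i\cup P_i\cup\bigcup_{j\in A_i}W_j\Bigr).\tag{1}$$

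Let $W=\bigcup_jW_j$ and $Y=\bigcup_i(U_i\cup P_i)$. Then |W| ≤ 4Cδ and |Y| ≤ 2Cδ.

Consider a class S of a 2-domatic partition. Suppose that S avoids X, has at most z vertices in W, and has at most $C^{1+\varepsilon/4}$ vertices in Y. Since S meets at most z sets W_j, it avoids $\bigcup_{j\in A_i}W_j$ for at least $C^{1+\varepsilon/2}$ indices i. It meets U_i ∪ P_i for at most $C^{1+\varepsilon/4}$ of these indices. At least C indices remain, and we let I consist of C of them. Then S avoids the set (1), a contradiction.

Every class therefore violates one of the three suppositions. So the number of classes is at most

$$m+\frac{4C\delta}{z+1}+\frac{2C\delta}{C^{1+\varepsilon/4}}\ \le\ \frac{(1+o(1))\,\delta}{(1-\varepsilon)\ln\ln\delta}.$$

As ε is arbitrary, the theorem follows. □

### 3.3. Graphs of Large Maximum Degree

Let 𝓐 and 𝓑 be nonempty families of nonempty subsets of F and U, respectively. We define a connected graph G(𝓐,𝓑). The set F forms a clique. For every A ∈ 𝓐, we add a copy U_A of U and join it completely to A. For every A ∈ 𝓐 and B ∈ 𝓑, we add a vertex $v_{A,B}$ and join it to the copy of B in U_A.

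**Lemma 4.** *(i) If p(𝓐) ≥ k and p(𝓑) ≥ k, then G(𝓐,𝓑) has a domatic partition of size k.*

*(ii) In any 2-domatic partition of G(𝓐,𝓑), every A ∈ 𝓐 is disjoint from at most |𝓑| + p(𝓑) classes.*

PROOF. For (i), allocate k components so that every member of 𝓐 and every copy of a member of 𝓑 contains all of them. The closed neighborhood of each vertex contains one of these sets.

For (ii), let $X_A=\{v_{A,B}:B\in\mathcal B\}$. A vertex within two hops of $v_{A,B}$ lies in A, in X_A, or in the copy of B in U_A. So a class that avoids A and X_A contains a transversal of the copy of 𝓑 on U_A. There are at most p(𝓑) such classes, and at most |𝓑| classes meet X_A. □

**Theorem 5.** *As δ → ∞, uniformly over all Δ ≤ ∞ with b ≥ 1, we have D(δ,Δ) ≤ (1+o(1))δ/b.*

PROOF. We apply Lemma 2 twice, both times with n = δ.

To obtain 𝓑, let g = ⌈ln δ⌉ and take N = gδ, L = ⌊δ/ln²δ⌋ and z = ⌊(1−ε)g ln δ⌋. Then $\mu=\delta^{\varepsilon-o(1)}$, while z ln N = O(ln³δ), so the lemma applies. Every transversal of 𝓑 has at least z+1 elements. Hence

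$$|\mathcal B|+p(\mathcal B)\le\frac{\delta}{\ln^2\delta}+\frac{\delta}{(1-\varepsilon)\ln\delta}.\tag{2}$$

To obtain 𝓐, let γ = (1−ε)θ and γ′ = (1−ε/2)θ, and take

$$N=\delta^2,\qquad z=\lfloor\gamma\delta^2\rfloor,\qquad L=\lceil\delta^3(1-\gamma')^{-\delta}\rceil .$$

Since z/(N−δ) ≤ γ′, we have μ ≥ δ³ ≥ 16z ln N. So |F| = δ², and every subset of F with at most γ|F| elements is disjoint from some A ∈ 𝓐.

All degrees of G(𝓐,𝓑) are at least δ and at most $\delta^2+g\delta|\mathcal A|\le\delta^5(1-\gamma')^{-\delta}$. For finite Δ, we use 1−θ ≤ (1−γ′)(1−εθ/2) and θ ≥ 1/ln δ to get

$$\Delta=(1-\theta)^{-\delta}\ge(1-\gamma')^{-\delta}e^{\varepsilon\theta\delta/2}\ge\delta^5(1-\gamma')^{-\delta}.$$

Thus all degrees lie between δ and Δ.

In a 2-domatic partition of size k, consider the ⌊γk⌋ classes with the fewest vertices in F. Together they contain at most γ|F| vertices of F, so some A ∈ 𝓐 avoids all of them. By Lemma 4(ii), ⌊γk⌋ is at most the right side of (2). It follows that k ≤ (1+o(1))δ/((1−ε)²b), and ε is arbitrary. □

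### 3.4. Hardness of Approximation

We now consider the bottleneck version of k-CMSP.

**Basic Resource Replication**

INSTANCE: A finite metric space (V,d) and a positive integer k ≤ |V|.

GOAL: Find a surjective allocation φ : V → {1,…,k} that minimizes

$$\max_{v\in V}\ \max_{1\le c\le k}\ \min\{d(v,u):\varphi(u)=c\}.$$

We use the main theorem of [14] in the case of 2K-uniform hypergraphs and vertex sets of measure 1/2. Measures of vertex sets and fractions of edges are normalized to have total 1.

**Theorem 6 (Guruswami and Lee [14]).** *For every integer K ≥ 2 there is κ_K ∈ (0,1] such that it is NP-hard to distinguish the following cases for a 2K-uniform hypergraph H.*

- *Yes: H has K pairwise disjoint transversals.*
- *No: every vertex set of measure at least 1/2 contains at least a fraction κ_K of the edges.*

**Theorem 7.** *For every fixed η ∈ (0,1], given a connected graph G and an integer k, it is NP-hard to distinguish the following cases.*

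- *G has a domatic partition of size k.*
- *Every 2-domatic partition of G has size less than ηk.*

*Consequently, unless P = NP, Basic Resource Replication has no polynomial-time approximation with constant ratio below 3, even for hop metrics of graphs.*

PROOF. Let K₁ = ⌈4/η⌉, $\kappa=\kappa_{K_1}$ and K₂ = ⌈16/(κη)⌉. Apply the reductions of Theorem 6 for K₁ and for K₂ to the same SAT formula. This gives hypergraphs H₁ and H₂ that are both Yes instances or both No instances. Put k = K₁K₂|E(H₂)|.

The *t-fold blow-up* of a hypergraph replaces every vertex by t copies, and every edge by the set of all copies of its vertices. The *shadow* of a set of copies is the set of original vertices that have a copy in it. For pairwise disjoint sets of copies, the measures of the shadows sum to at most t.

Let 𝓐 be the (k/K₁)-fold blow-up of H₁, and let 𝓑 be the (k/K₂)-fold blow-up of H₂. The graph G = G(𝓐,𝓑) is built in polynomial time.

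In the Yes case, each transversal of H_i gives k/K_i disjoint transversals of its blow-up. Hence p(𝓐) ≥ k and p(𝓑) ≥ k, and Lemma 4(i) applies.

In the No case, the shadow of every transversal of 𝓑 has measure greater than 1/2. Therefore p(𝓑) ≤ 2k/K₂. Since |𝓑| ≤ k/K₂, we have

$$|\mathcal B|+p(\mathcal B)\le 3k/K_2\le 3\kappa\eta k/16.\tag{3}$$

Suppose that G has a 2-domatic partition of size q ≥ ηk, and intersect its classes with F. The measures of their shadows in H₁ sum to at most k/K₁ ≤ q/4. So at least q/2 of the shadows have measure at most 1/2. Each of the corresponding classes is disjoint from at least a fraction κ of the members of 𝓐. By averaging, some A ∈ 𝓐 is disjoint from at least κq/2 ≥ κηk/2 classes. This contradicts (3) and Lemma 4(ii).

For the last assertion, take η = 1 and the hop metric of G. The optimum is at most 1 in the Yes case and at least 3 in the No case. □

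## 4. Allocation Algorithms

We use the Lovász Local Lemma in the following form.

**Lemma 8.** *Consider finitely many bad events, each determined by between 1 and M of a finite set of independent random variables. Suppose that, for every variable, the probabilities of the events involving it sum to at most 1/(4M). Then some outcome avoids all the events. The resampling algorithm of Moser and Tardos finds one, and its expected number of resamplings is at most the number of events.*

This is [15, Theorem 1.2] with weight 2Pr[E] for each event E. Indeed, the weights of all events sharing a variable with E sum to at most 1/2.

### 4.1. Allocation from Lists

**Lemma 9.** *Fix ε ∈ (0,1/4), let δ be large, and let √δ ≤ n ≤ δ. Let 𝓔 be a family of n-element sets of sites, with every site in at most δ ln²δ members. Suppose that every site u in these sets has a list Λ(u) of at most x = ⌊(1−ε)n/ln δ⌋ components. Then we can allocate one component to each such site so that every e ∈ 𝓔 contains all the components in $\bigcap_{u\in e}\Lambda(u)$.*

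PROOF. Pad each list to size exactly x with dummy components that appear in no other list. A *demand* is a pair (e,c) such that c belongs to all the lists of e. Let h = ⌈ln²δ⌉ ≤ x and t = ⌈(1+ε/2)h ln δ⌉.

In a first round, every site keeps a uniformly random h-element subset of its list. For a demand (e,c), the number of sites of e that keep c is binomial with mean nh/x ≥ (1+ε)h ln δ. It is smaller than t with probability at most exp(−ε² ln³δ/32). Each site is involved in at most δ² ln²δ demands. By Lemma 8 with M = δ, there is an outcome in which, for every demand (e,c), at least t sites of e keep c. Fix this outcome, and let every demand select exactly t such sites.

In a second round, every site picks one of its h kept components uniformly. A demand (e,c) fails if none of its selected sites picks c. This has probability $(1-1/h)^t\le\delta^{-1-\varepsilon/2}$. A site is selected by at most hδ ln²δ demands, and

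$$h\,\delta\ln^2\!\delta\cdot\delta^{-1-\varepsilon/2}\le\frac1{4t}.$$

Lemma 8 with M = t gives an outcome in which no demand fails. Sites that picked a dummy receive an arbitrary component. □

### 4.2. Arbitrary Metrics and Degrees

Lemma 9 cannot be applied directly to the sets of nearest sites, because one site may belong to very many of them. However, sites that share a near site are close to each other, so they can serve one another. Algorithm 1 uses this observation.

---
**Algorithm 1:** Allocation with stretch 2

1. For each site v, let R(v) be a set of its δ nearest other sites.
2. Order the sites by nondecreasing r(v).
3. For each site u, let T(u) consist of the first δ sites v with u ∈ R(v), or all of them if there are fewer.
4. Put T(u) in 𝓔 whenever |T(u)| = δ.
5. Put R(v) in 𝓔 whenever v ∈ T(u) for every u ∈ R(v).
6. Apply Lemma 9 with n = δ and all lists equal to {1,…,k}, where k = ⌊(1−ε)δ/ln δ⌋. Allocate the remaining sites arbitrarily.
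---

**Theorem 10.** *For fixed ε ∈ (0,1/4) and large δ, Algorithm 1 allocates ⌊(1−ε)δ/ln δ⌋ components with stretch 2 in every metric on more than δ sites. In particular, every graph of minimum degree at least δ has a 2-domatic partition of that size. Conversely, there are metrics in which every allocation of stretch less than 3 has at most (1+o(1))δ/ln δ components.*

PROOF. A site w belongs to T(u) only if u ∈ R(w). It belongs to a set R(v) added in line 5 only if v ∈ T(w). So w lies in at most 2δ members of 𝓔. Lemma 9 therefore applies, and every member of 𝓔 contains all k components.

Consider a site v. If R(v) was added in line 5, then v finds every component within distance r(v). Otherwise v ∉ T(u) for some u ∈ R(v). In that case |T(u)| = δ, so T(u) ∈ 𝓔. Every w ∈ T(u) precedes v in the order, and hence

$$d(v,w)\le d(v,u)+d(u,w)\le r(v)+r(w)\le2r(v).$$

The statement about graphs follows by taking the truncated hop metric. The converse follows from Theorem 5 with Δ = ∞, using the same metric. □

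### 4.3. Using a Bound on the Maximum Degree

The second algorithm works in two phases. Like the localized heuristic of [1], it leaves some sites *pending* after the first phase.

The source of the double logarithm is as follows. If slightly fewer than δ/ln ln δ components are allocated at random, a typical neighborhood misses far fewer than δ/ln δ of them. A component that is absent within two hops of v is missing from the neighborhood of *every* neighbor of v. So the pending neighbors of v can repair the allocation by choosing from their own short lists of missing components.

Let G have all degrees between δ and Δ, and assume θ ≤ 1−ε. Equivalently, ln Δ ≤ δ ln(1/ε). Define

$$\rho=\varepsilon+(1-2\varepsilon)\frac{\sqrt a}{\sqrt a+\sqrt b},\qquad n=\lceil(1-\varepsilon)(1-\rho)\delta\rceil,\qquad x=\Bigl\lfloor\frac{(1-\varepsilon)n}{\ln\delta}\Bigr\rfloor,$$

$$\tau=\frac{(1+\varepsilon)a}{\rho}+\frac{\theta\delta}{x},\qquad k=\Bigl\lfloor\frac\delta\tau\Bigr\rfloor,\qquad \sigma=\frac{(1+\varepsilon)a}{\rho\tau}.$$

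A site is *heavy* if its degree is at least δ², and *light* otherwise. A site is a *hub* if it is heavy or has at least δ ln²δ light neighbors. For every site u, fix a set R(u) of δ neighbors. A set of sites *misses* a component if none of its members holds it. The first phase avoids the following bad events, defined for each site u to which they apply.

- **(E1)** For a heavy u: a fixed set of δ² neighbors of u misses some component.
- **(E2)** For a light hub u: a fixed set of ⌈δ ln²δ⌉ light neighbors of u misses some component.
- **(E3)** For a non-hub u with at least σδ light sites in R(u): the set of these light sites misses at least x components.
- **(E4)** For any other non-hub u: the set R(u) misses at least x components.
- **(E5)** For any u such that all sites of R(u) are light: fewer than n of them are pending.

---
**Algorithm 2:** Two-phase allocation

1. Independently, every heavy site picks a uniform component from {1,…,k}. Every light site does so with probability ρ, and is otherwise pending.
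2. Resample as in Lemma 8 until none of (E1)–(E5) occurs.
3. For each pending non-hub u, let Λ(u) be the set of components held by no neighbor of u.
4. For each site v with no hub in its closed neighborhood, put in 𝓔 a set e_v of n pending sites of R(v).
5. Apply Lemma 9 to 𝓔. Allocate the remaining pending sites arbitrarily.
---

**Theorem 11.** *Fix ε ∈ (0,1/4). For large δ and θ ≤ 1−ε, Algorithm 2 returns a 2-domatic partition of G of size*

$$k\ \ge\ (1-o(1))\,(1-\varepsilon)^2(1-2\varepsilon)\,\frac{\delta}{(\sqrt a+\sqrt b)^2}.$$

PROOF. All implied constants depend only on ε.

*Size.* We have ε ≤ ρ ≤ 1−ε, so x = Θ(δ/ln δ) and τ = O(ln δ). In particular k = (1−o(1))δ/τ. By the choice of ρ,

$$\frac a\rho+\frac b{1-\rho}\le\frac{(\sqrt a+\sqrt b)^2}{1-2\varepsilon}.$$

Also θδ/x ≤ (1+o(1))b/((1−ε)²(1−ρ)) and 1+ε ≤ (1−ε)⁻². These inequalities give the stated bound on k.

*First phase.* We have δ/k ≥ τ ≥ a/ρ. By the union bound over the components,

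$$\Pr[\mathrm{E1}]\le ke^{-\rho\delta^2/k}\le\delta e^{-a\delta}\le\delta^{-6}/\Delta,\qquad \Pr[\mathrm{E2}]\le\delta e^{-a\ln^2\delta}\le\delta^{-6}.$$

The first estimate uses ln Δ ≤ δ ln(1/ε) and a → ∞. The Chernoff bound gives $\Pr[\mathrm{E5}]\le e^{-\varepsilon^3\delta/2}\le\delta^{-6}$.

If x > k, then (E3) and (E4) are impossible. Assume x ≤ k. Since k ≤ δ and ln(eδ/x) = a+O(1),

$$\binom kx e^{-(1+\varepsilon)ax}\le\Bigl(\frac{e\delta}{x}\Bigr)^xe^{-(1+\varepsilon)ax}\le e^{-\varepsilon ax/2}\le\delta^{-6}.\tag{4}$$

Fix a set Q of x components. A heavy site picks a member of Q with probability x/k, and a light site does so with probability ρx/k.

In the situation of (E3), the light sites of R(u) miss all of Q with probability at most

$$e^{-\sigma\delta\rho x/k}\le e^{-\sigma\rho\tau x}=e^{-(1+\varepsilon)ax}.$$

Summing over Q and using (4) gives Pr[E3] ≤ δ⁻⁶.

In the situation of (E4), the probability of picking a member of Q, averaged over the δ sites of R(u), is at least

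$$\frac xk\bigl(1-\sigma(1-\rho)\bigr)\ \ge\ \frac{x\tau}{\delta}\bigl(1-\sigma(1-\rho)\bigr)=\theta+\nu,\qquad\text{where }\nu=\frac{(1+\varepsilon)ax}{\delta}.$$

By independence and the inequality of arithmetic and geometric means, R(u) misses all of Q with probability at most

$$(1-\theta-\nu)^\delta\le(1-\theta)^\delta e^{-\nu\delta}=\Delta^{-1}e^{-(1+\varepsilon)ax}.$$

Summing over Q gives Pr[E4] ≤ δ⁻⁶/Δ.

At most two events are defined for each site u. Each involves only the choices of neighbors of u, and at most δ² of them. A light site is thus involved in at most 2δ² events, of total probability at most 2δ⁻⁴. A heavy site is involved only in events (E1) and (E4). There are at most Δ of these, of total probability at most δ⁻⁶. Lemma 8 applies with M = δ², so line 2 succeeds.

*Second phase.* Since (E3) and (E4) do not occur, every list has fewer than x components. Let v be a site treated in line 4. Then v and all its neighbors are light non-hubs, and e_v exists because (E5) does not occur. A site u belongs to e_v only if u is a non-hub and v is a light neighbor of u. So u belongs to fewer than δ ln²δ members of 𝓔, and Lemma 9 applies. Line 5 changes no component allocated in the first phase.

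It remains to check that every site v finds every component c within two hops. If the closed neighborhood of v contains a hub u, then a neighbor of u holds c, because (E1) and (E2) do not occur. Otherwise e_v is defined, and there are two cases. If c ∉ Λ(u) for some u ∈ e_v, then a neighbor of u holds c. If c belongs to all the lists of e_v, then line 5 allocates c to a site of e_v. In every case c is within two hops of v. □

Both algorithms use polynomially many bad events, each of which can be tested in polynomial time. By Lemma 8, they run in expected polynomial time.

PROOF OF THEOREM 1. The graph of Theorem 3 is admissible for every Δ ≥ δ, so D(δ,Δ) ≤ (1+o(1))δ/a. If b > a, then b ≥ 1, and Theorem 5 gives D(δ,Δ) ≤ (1+o(1))δ/b. This proves the upper bound.

For the lower bound, fix ε. If θ ≤ 1−ε, we apply Theorem 11. If θ > 1−ε, then b > (1−ε) ln δ, and Theorem 10 gives

$$D(\delta,\Delta)\ge(1-o(1))(1-\varepsilon)^2\frac{\delta}{b}\ge(1-o(1))(1-\varepsilon)^2\frac{\delta}{(\sqrt a+\sqrt b)^2}.$$

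None of the error terms depends on Δ, and ε is arbitrary. □

## 5. Summary and Conclusions

We have measured what is lost when the three hops in Lemma 3 of [1] are reduced to two. In the worst case, the number of components drops by a factor of (1+o(1)) ln δ. When ln Δ = o(δ ln ln δ/ln δ), it drops only by a factor of (1+o(1)) ln ln δ, and this loss already occurs in regular graphs. The construction for large degrees also shows that 3 is the approximation threshold of Basic Resource Replication unless P = NP.

Two questions remain open here. We have not determined the leading constant of D(δ,Δ) when ln Δ has order δ ln ln δ/ln δ. Also, our hardness proof lets k grow with the input, so it does not decide whether a ratio below 3 is possible for each fixed k.
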